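\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Discriminating between solvable Markov chain models with occupancy data: generic uniqueness up to partial time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov chains with different transition graphs can produce the same distribution of times between observed events. Radulescu et al.\ proposed to separate such models by measuring the stationary occupancies of the hidden states, and tested this numerically for three states. We determine what these measurements achieve for any number of states. Suppose that a model is locally identifiable from its observed signal, as every solvable model is, and that its rates are generic. We prove that every ergodic chain with no more transitions, the same signal law and the same occupancies is obtained from it by partial time reversals. For renewal time-to-event data, all such reversals preserve the data. The signal can be any non-constant function of the state, so the theorem also applies to locally identifiable ion channel models and promoters with several ON states. Under the same hypotheses, the rates can be expressed in the data by square roots, and no ambiguity remains if the graph is bidirected and 2-connected. Lifetimes cannot replace occupancies: $(N-1)!$ solvable models with $N$ states can share their phase-type distribution and all their lifetimes.

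\medskip
\noindent{\bf Keywords}: Markov chains, phase-type distribution, inverse problem, aggregated Markov process, spectral curve, principal minors, transcriptional bursting.
\end{abstract}

\section{Introduction}

Gene promoters, enzymes and ion channels switch between states that are mostly hidden. An experiment records a coarse signal, such as the times of transcription initiation or the level of a current. From this signal one would like to recover the mechanism, that is, the states, the transition graph and the rates.

The signal alone is not enough. A phase-type distribution has many representations \cite{Cumani,OCinneide}, and so does an aggregated Markov process \cite{FR,Kienker,Ryden,Siekmann}. For a fixed graph, a Jacobian test decides whether the rates are determined up to finitely many choices, and large families of graphs pass this test \cite{MS,BD}. The test says nothing about uniqueness \cite[Question 5.3]{MSh}, nor about other graphs that explain the same data.

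Radulescu et al.\ \cite{R} call a model with $N$ states and $2N-1$ rates \emph{solvable} when the phase-type distribution generically leaves finitely many choices for the rates. They found four solvable models for $N=3$, which time-to-event data cannot separate, and proposed to measure in addition the occupancies or the lifetimes of the states. In their simulations one occupancy discriminated in $89\%$ of the cases and one lifetime in $84\%$. They left open the relations between solvable models with more states.

We answer the underlying question for every $N$, for generic rates, and among chains having no more transitions than the true one. If a model is locally identifiable from its signal, then the signal and the occupancies determine its graph and its rates up to one kind of operation. This operation runs backwards every passage through a set of states whose entrance and exit carry no memory. The signal can be any non-constant function of the state. The theorem also covers models that become locally identifiable only when some lifetimes are added to the data. An example shows that neither genericity nor the bound on the number of transitions can be dropped.

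The proof does not solve the inverse problem symbolically. An occupancy is the derivative of the leading eigenvalue of the generator with respect to a diagonal entry. We show that when two competing models agree on this derivative, the correspondence between their parameters commutes with changes of that entry. Hence their generators have the same principal minors.

Matrices with equal principal minors were studied by Hartfiel and Loewy \cite{HL,Loewy} and Al Ahmadieh \cite{Ahm}, and were characterized by Chatterjee, Ghosh, Gurjar and Raj \cite{CGGR}. We use their theorem in the last step. Pemmasani \cite{Pem} relates principal minors and time reversal to the law of the occupation times of a chain. Here that law is not observed: for each hidden state only the mean fraction of time is measured, and the main work is to reach the principal minors from these $N$ numbers. Two classical devices also enter the proof, namely the Doob transform of a tilted generator (see \cite{CT}) and the description of matrix pencils by line bundles on their spectral curve (see \cite{Beauville}).

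The paper is organized as follows. Section~\ref{s:direct} describes the data and the reversals. Section~\ref{s:inverse} formulates the inverse problem and studies the spectral curve. Section~\ref{s:main} proves the main result, Theorem~\ref{thm:main}. Section~\ref{s:rates} treats the computation of the rates and its stability, and Section~\ref{s:deg} examines the degeneracy that remains. Section~\ref{s:app} returns to transcriptional bursting.

\section{Signals and occupancies, direct problem}\label{s:direct}

\subsection{Models and their signals}

A \emph{model} $\cM=(G,w)$ consists of a strongly connected directed graph $G=(V,E)$ without loops and a non-constant function $w:V\to\RR$. We put $N=|V|$, $m=|E|$ and $W=\diag(w)$. The level sets of $w$ are the \emph{classes}. The coordinate projector $P_c$ of a class $c$ is a polynomial in $W$. We write $A[U]$ for the principal submatrix of $A$ on $U\subset V$.

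For $k\in\CC^E$, the matrix $Q=Q(k)$ has the entries $k_{ij}$ at the arcs, zeros at the other off-diagonal positions, and zero row sums. When $0$ is a simple eigenvalue of $Q$, the normalized left null vector is
\begin{equation}\label{eq:p}
p_i=\frac{\det Q[V\setminus i]}{\sum_j\det Q[V\setminus j]} .
\end{equation}
A \emph{chain} is a model together with positive rates $k$. It defines a stationary ergodic process $M(t)$ with generator $Q$. The \emph{signal} is $w(M(t))$, the \emph{occupancy} of state $i$ is $p_i$, and its \emph{lifetime} is $T_i=-1/Q_{ii}$.

To each word $f$ in two non-commuting letters we attach the \emph{moment}
\[
\theta_f=p^Tf(Q,W)\one .
\]
We write $(A,W)\sim(A',W')$ if a single invertible matrix conjugates $A$ to $A'$ and $W$ to $W'$. A pair is \emph{simple} if its two matrices have no common invariant subspace other than $0$ and the whole space. The next lemma is standard \cite{Kienker,Ryden}.

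\begin{lemma}\label{lem:real}
Two chains have the same signal law if and only if they have the same moments. For complex rates such that $0$ is a simple eigenvalue, similar pairs $(Q,W)$ have the same moments, and simple pairs with the same moments are similar.
\end{lemma}

\begin{proof}
The mixed moments of the signal are $p^TW^{a_0}e^{t_1Q}W^{a_1}\cdots e^{t_nQ}W^{a_n}\one$. They determine its law, and their Taylor coefficients are the $\theta_f$. Since $\one p^T$ is the spectral projector of $Q$ at $0$, the numbers $\theta_f=\tr(\one p^Tf(Q,W))$ are invariant under similarity.

For a simple pair, the vectors $f(Q,W)\one$ span the whole space and the covectors $p^Tf(Q,W)$ span its dual. The linear relations between the vectors $f(Q,W)\one$ can therefore be read from the moments. If two simple pairs have equal moments, then $f(Q,W)\one\mapsto f(Q',W')\one$ is a well defined isomorphism, and it intertwines them.
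\end{proof}

\subsection{Time-to-event data}\label{s:tte}

A model is of \emph{renewal type} if $w$ is constant outside one state $r$. Given the two values of $w$, the law of its signal is equivalent to the return probability $(e^{tQ})_{rr}$, whose Laplace transform is
\begin{equation}\label{eq:g}
g(s)=\frac{\det(sI-Q[V\setminus r])}{\det(sI-Q)}=\frac1{s+\Theta(0)-\Theta(s)} .
\end{equation}
Here $\Theta$ is the exit rate of $r$ times the Laplace transform of the duration of an excursion from $r$. Three kinds of event data fit our setting.

\begin{enumerate}
\item In the solvable models of \cite{R}, events occur at rate $\kappa$ in state $N$, and the chain stays in $N$ after an event. Take $w=\kappa$ at $N$ and $w=0$ elsewhere. The density of the time between events has Laplace transform $\kappa g/(1+\kappa g)$ and equals $\kappa$ at time $0$. So the phase-type distribution is equivalent to the signal law. We do not count the event as a transition, so $m=2N-2$.
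\item For any other phase-type model, keep the observed state as a state of the chain, give it an auxiliary holding rate, and let $w$ be its indicator. The model is of renewal type. Its signal law is equivalent to the auxiliary rate together with the phase-type distribution.
\item If each state $i$ emits events at rate $w_i\ge0$, the events form a Markov-modulated Poisson process, which need not be a renewal process. The law of a Cox process is equivalent to the law of its random intensity \cite[Ch.~3]{Kall}, which is our signal.
\end{enumerate}

\subsection{Partial time reversals}

The \emph{flux matrix} $J=\diag(p)Q$ of a chain has zero row and column sums. Suppose that $V$ splits into non-empty sets $X,Y$ such that both off-diagonal blocks of $J$ have rank one. The total flux $\rho$ from $X$ to $Y$ equals the total flux back. Hence there are probability vectors $a_1,a_2$ on $X$ and $b_1,b_2$ on $Y$ such that $J$ has the first of the following two forms:
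\begin{equation}\label{eq:rev}
J=\begin{pmatrix}J[X]&\rho\,a_1b_1^T\\ \rho\,b_2a_2^T&J[Y]\end{pmatrix},\qquad
\widetilde J=\begin{pmatrix}J[X]&\rho\,a_1b_2^T\\ \rho\,b_1a_2^T&J[Y]^T\end{pmatrix}.
\end{equation}

\begin{definition}
The \emph{partial time reversal} of $Q$ on $Y$ is $\diag(p)^{-1}\widetilde J$.
\end{definition}

The matrix $\widetilde J$ again has zero row and column sums, so the result is a generator with the same occupancies. It exchanges the entrance law $b_1$ and the exit law $b_2$ of $Y$, and runs every passage through $Y$ backwards. In particular it is ergodic. For $|X|=1$ it is the usual time reversal $Q^*$, whose flux matrix is $J^T$.

A \emph{cut} of an irreducible matrix is a partition $X,Y$ with $|X|,|Y|\ge2$ whose off-diagonal blocks have rank one. The operation \eqref{eq:rev} along a cut, without any normalization of the vectors, is called a \emph{cut-transpose}. We write $A\approx B$ if $A$ and $B$ are conjugate by a diagonal matrix.

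\begin{theorem}[{\cite[Theorem 1.1]{CGGR}}]\label{thm:CGGR}
Two irreducible square matrices $A,B$ of the same size have equal corresponding principal minors if and only if a finite sequence of cut-transposes turns $A$ into a matrix $A_1$ with $A_1\approx B$ or $A_1\approx B^T$.
\end{theorem}

The following lemma only translates this theorem into the language of generators; see also \cite{Pem}.

\begin{lemma}\label{lem:pm}
Two ergodic generators on $V$ have the same principal minors if and only if they are related by a finite sequence of partial time reversals.
\end{lemma}

\begin{proof}
Either condition implies that the occupancies agree, the first one by \eqref{eq:p}. So we may compare the flux matrices and apply Theorem~\ref{thm:CGGR}. Rescaling the vectors in \eqref{eq:rev} changes the result by a diagonal conjugation. Conjugating $J$ by $\diag(D_X,D_Y)$ conjugates the result by $\diag(D_X,D_Y^{-1})$. Thus, up to $\approx$, a sequence of cut-transposes followed by a possible transposition is a sequence of partial reversals. Finally, two ergodic flux matrices related by $\approx$ are equal, because the kernel of each is spanned by $\one$.
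\end{proof}

\section{Inverse problem}\label{s:inverse}

\subsection{Locally identifiable models and their variants}

Let $F=\QQ(w_i:i\in V)$. We call $k$ \emph{generic} if its coordinates are algebraically independent over $F$. This holds for Lebesgue almost all rates. Fix a set $L\subset V$ of states whose lifetimes are measured. The main case is $L=\emptyset$. By the \emph{data} we mean the moments $\theta_f$ and the entries $Q_{ii}$ for $i\in L$. They are rational functions of $k$ over $F$.

\begin{definition}
The model is \emph{$L$-identifiable} if the Jacobian of the data with respect to $k$ has generic rank $m$. For $L=\emptyset$ we say \emph{locally identifiable}.
\end{definition}

Equivalently, the data of a generic $k$ have transcendence degree $m$ over $F$. The map from rates to data is then injective near every generic point. By Section~\ref{s:tte}, every solvable model of \cite{R} is locally identifiable.

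\begin{definition}
A \emph{variant} of a chain $(\cM,k)$ is a chain $(\cM',k')$ with at most $m$ transitions and the same signal law, whose state set $V'$ contains $L$, and which satisfies $w'_i=w_i$ and $Q'_{ii}=Q_{ii}$ for $i\in L$.
\end{definition}

Nothing else is assumed about the graph of a variant or about its number of states. We shall also need \emph{complex variants}. For these the rates $k'$ may be complex, and equality of the signal laws is replaced by three requirements: $w'$ has the same range as $w$, the eigenvalue $0$ of $Q'$ is simple, and all moments agree.

\subsection{The spectral curve}

Let $\cA$ be the space of complex matrices with arbitrary diagonal and with off-diagonal support in $E$. For $A\in\cA$ put
\[
\chi^A(s,z)=\det(sI-A-zW),\qquad \chi^A_i(s,z)=\det\big((sI-A-zW)[V\setminus i]\big).
\]
These polynomials are monic in $s$, of degrees $N$ and $N-1$. We call $A$ \emph{regular} if
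\begin{itemize}
\item[(R1)] $\chi^A$, $\partial_s\chi^A$ and $\partial_z\chi^A$ have no common zero in $\CC^2$;
\item[(R2)] $A[c]$ has simple eigenvalues for every class $c$.
\end{itemize}

\begin{lemma}\label{lem:reg}
If $k\in\CC^E$ is generic, then $Q(u)$ is regular for all $u$ near $k$.
\end{lemma}

\begin{proof}
Choose a number $\mu$ and a diagonal matrix $H$ with first entry $1$, such that $\mu$ and the other $N-1$ entries of $H$ are algebraically independent over $F(k)$. Put
\begin{equation}\label{eq:doob}
A=\mu I+HQ(k)H^{-1}.
\end{equation}
Then $\mu$ is a simple eigenvalue of $A$ with eigenvector $H\one$. So $\mu$, $H$ and $k$ are algebraic over the field generated by the entries of $A$. It follows that the $m+N$ free entries of $A$ are algebraically independent over $F$.

We show that $A$ is regular. Condition (R2) is clear. Write $A=\diag(d)+B$, where $B$ has zero diagonal, and let $h(x)=\det(\diag(x)-B)$. Then
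\[
\chi^A(s,z)=h(s\one-zw-d).
\]

The polynomial $h$ is irreducible (see also \cite[Lemma 5.1]{Ahm}). Indeed, it has degree one in each variable, so two factors would involve complementary sets of variables $U$ and $V\setminus U$. Comparing leading coefficients shows that $h$ would be the product of the principal minors of $\diag(x)-B$ on $U$ and on $V\setminus U$. But a cycle of $G$ meeting both sets contributes a monomial to $h$ that is absent from this product.

Let $Z$ be the set where $h$ and its gradient vanish. For each $i$, write $h=x_ih_i+g_i$, where $h_i$ and $g_i$ are coprime and do not involve $x_i$. Then $Z$ lies in $\{h_i=g_i=0\}$. The components of this set have dimension at most $N-2$ and are invariant under translation in $x_i$. A component of $Z$ of dimension $N-2$ would thus be invariant under all translations, which is absurd. Hence $\dim Z\le N-3$.

Let $\pi$ be the projection of $\CC^N$ onto $\CC^N/\langle\one,w\rangle$, a space of dimension $N-2$. The point $\pi(-d)$ is generic over $F(B)$. So it lies outside $\pi(Z)$ and, by generic smoothness, it is not a critical value of $\pi$ on $\{h=0\}\setminus Z$. The plane $\pi^{-1}(\pi(-d))$ therefore meets $\{h=0\}$ transversally at smooth points. This is (R1).

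Regularity is unchanged by scalar shifts and diagonal conjugations, so $Q(k)$ is regular. The $u$ for which $Q(u)$ is not regular form a constructible set defined over $F$. This set misses the generic point $k$, and so does its closure.
\end{proof}

\begin{lemma}\label{lem:irr}
Let $A$ be regular. For large $|z|$ the roots of $\chi^A(\cdot,z)$ are convergent Laurent series
\begin{equation}\label{eq:branch}
s_\nu(z)=w_cz+\lambda+O(1/z),
\end{equation}
indexed by the $N$ pairs $\nu=(c,\lambda)$ of a class $c$ and an eigenvalue $\lambda$ of $A[c]$. The polynomial $\chi^A$ is irreducible in $\CC[s,z]$, and the pair $(A,W)$ is simple.
\end{lemma}

\begin{proof}
Substitute $s=w_cz+\lambda$ and divide the rows outside $c$ by $z$. The determinant becomes a polynomial in $\lambda$ and $1/z$, whose value at $1/z=0$ is $\det(\lambda I-A[c])\prod_{j\notin c}(w_c-w_j)$. By (R2), the implicit function theorem gives \eqref{eq:branch}.

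Suppose that $\chi^A=f_1f_2$, with both factors monic of positive degree in $s$. Their resultant in $s$ is the product of the differences $s_\nu-s_{\nu'}$ between a root of $f_1$ and a root of $f_2$. As $z\to\infty$, every difference stays away from $0$. At least one tends to infinity, because $w$ is not constant. So the resultant is a non-constant polynomial in $z$, and $f_1,f_2$ have a common zero. This contradicts (R1). Finally, a proper non-zero common invariant subspace of $A$ and $W$ would factor $\chi^A$.
\end{proof}

\subsection{One minor gives finitely many solutions}

\begin{lemma}\label{lem:fin}
Fix $W$ and a state $i$. The regular matrices $A$ with prescribed $\chi^A=\chi$ and $\chi_i^A=\chi_i$ give only finitely many similarity classes of pairs $(A,W)$.
\end{lemma}

\begin{proof}
By (R1) and Lemma~\ref{lem:irr}, the ring $\mathcal O=\CC[s,z]/(\chi)$ is a Dedekind domain. Let $R$ be the $i$-th column of the adjugate of $sI-A-zW$. In $\mathcal O$ we have
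\begin{equation}\label{eq:R}
sR=(A+zW)R,\qquad R_i=\chi_i\ne0 .
\end{equation}
We attach to $A$ two invariants, each of which has finitely many possible values.

The first is the $\CC[z]$-span of the entries of $R$. By \eqref{eq:R} it is an ideal of $\mathcal O$ containing $\chi_i$. Only finitely many ideals contain a given non-zero element.

The second is the list of integers $e_\nu$ defined by
\[
R(s_\nu(z),z)=z^{e_\nu}\big(v_\nu+O(1/z)\big),\qquad v_\nu\ne0 .
\]
We have $e_\nu\le N-1$, and $e_\nu$ is at least the order of growth of the fixed non-zero series $\chi_i(s_\nu(z),z)$. For $\nu=(c,\lambda)$, the leading terms of \eqref{eq:R} give $(W-w_cI)v_\nu=0$, so $v_\nu$ is supported on $c$. The rows in $c$ then show that $v_\nu$ is an eigenvector of $A[c]$ for $\lambda$. Hence the $v_\nu$ form a basis of $\CC^N$.

Suppose that $A$ and $\widetilde A$ have the same two invariants. Equality of the ideals gives $\widetilde R=S(z)R$ in $\mathcal O$, for a polynomial matrix $S$. Equality of the exponents gives
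\[
S(z)\big(v_\nu+O(1/z)\big)=\widetilde v_\nu+O(1/z)\quad\text{for all }\nu .
\]
So $S$ is bounded at infinity. It is therefore constant, and it is invertible because $Sv_\nu=\widetilde v_\nu$. For every large $z$ it sends an eigenbasis of $A+zW$ to an eigenbasis of $\widetilde A+zW$ with the same eigenvalues. Thus $SA=\widetilde AS$ and $SW=WS$.
\end{proof}

\section{Solution of the inverse problem with occupancy data}\label{s:main}

Throughout this section, $(\cM,k)$ is a chain with $\cM$ $L$-identifiable and $k$ generic, and $(\cM',k')$ is a complex variant. We fix a set $O\subset V\cap V'$ such that
\[
p'_i=p_i\quad\text{for all } i\in O .
\]
The space $\cA'$ and the polynomials $\chi^B,\chi^B_i$ for $B\in\cA'$ are formed with $E'$ and $W'$. The word ``near'' refers to neighbourhoods that are shrunk finitely many times.

\begin{lemma}\label{lem:phi}
The model $\cM'$ is $L$-identifiable and has $N$ states and $m$ arcs, and $k'$ is generic. There is a holomorphic map $\varphi$, defined near $k$, with $\varphi(k)=k'$ and the following property. The matrices $Q(u)$ and $Q'(\varphi(u))$ have the same diagonal entries on $L$ and the same occupancies on $O$, and $(Q(u),W)\sim(Q'(\varphi(u)),W')$.
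\end{lemma}

\begin{proof}
The common data have transcendence degree $m$ over $F$. They lie in $F(k')$, which has at most $m$ generators. Hence $k'$ has exactly $m$ coordinates and is generic, and $\cM'$ is $L$-identifiable. Moreover $k'$ is algebraic over the field generated by the data, and therefore over $F(k)$.

Choose a primitive element of $F(k,k')$ over $F(k)$. It is a simple root of its minimal polynomial, so it continues to a holomorphic function of $u$ near $k$. Expressing $k'$ through it defines $\varphi$. Every polynomial relation over $F$ satisfied by $(k,k')$ is then satisfied by $(u,\varphi(u))$. In particular the data and the occupancies on $O$ agree for all $u$ near $k$. Both pairs are simple by Lemmas~\ref{lem:reg} and~\ref{lem:irr}, so they are similar by Lemma~\ref{lem:real}. In particular $|V'|=N$.
\end{proof}

We now let the diagonal vary freely. A matrix $A\in\cA$ near $Q$ has a unique eigenvalue $\mu(A)$ near $0$, with an eigenvector near $\one$. Conjugating by the diagonal matrix of this eigenvector gives
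\begin{equation}\label{eq:norm}
A\approx\mu(A)I+Q(u(A)),
\end{equation}
where $u(A)$ is holomorphic in $A$ and $u(Q)=k$. The same construction applies in $\cA'$ near $Q'$. Define
\[
\Phi(A)=\mu(A)I+Q'\big(\varphi(u(A))\big)\in\cA' .
\]
Then $\Phi(Q)=Q'$, and Lemma~\ref{lem:phi} gives
\begin{gather}
(A,W)\sim(\Phi(A),W'),\qquad \Phi(A)_{jj}=A_{jj}\quad(j\in L),\label{eq:a}\\
\chi_i^A(\mu(A),0)=\chi_i^{\Phi(A)}(\mu(A),0)\quad(i\in O).\label{eq:b}
\end{gather}
For \eqref{eq:b}, observe that by \eqref{eq:p} the occupancy of $i$ for $Q(u(A))$ is the value of $\chi^A_i/\partial_s\chi^A$ at $(\mu(A),0)$, and that $\chi^A=\chi^{\Phi(A)}$ by \eqref{eq:a}.

\begin{lemma}\label{lem:loc}
Let $B,\widetilde B\in\cA'$ be near $Q'$ and have the same diagonal entries on $L$. Each of the following conditions implies $B\approx\widetilde B$:
\begin{itemize}
\item[(i)] $(B,W')\sim(\widetilde B,W')$;
\item[(ii)] $\chi^B=\chi^{\widetilde B}$, and $\chi_i^B=\chi_i^{\widetilde B}$ for some state $i$.
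\end{itemize}
\end{lemma}

\begin{proof}
In both cases $\mu(B)=\mu(\widetilde B)$. By \eqref{eq:norm} we may assume that $B=Q'(u)$ and $\widetilde B=Q'(\tilde u)$, with $u,\tilde u$ near $k'$. In case (i) the two matrices have the same data. So $u=\tilde u$, because $\cM'$ is $L$-identifiable and $k'$ is generic.

For (ii), consider the polynomial map
\[
u\mapsto\big(\chi^{Q'(u)},\ \chi_i^{Q'(u)},\ (Q'(u)_{jj})_{j\in L}\big).
\]
It is defined over $F$, so its rank is constant near the generic point $k'$. By Lemmas~\ref{lem:reg} and~\ref{lem:fin}, the points near $k'$ in the fibre of $k'$ fall into finitely many similarity classes. By (i), each class contains only one such point. The constant rank theorem now shows that the rank is $m$. Hence the map is injective near $k'$.
\end{proof}

The next lemma turns an equality of two numbers into an equality of two polynomials.

\begin{lemma}\label{lem:minor}
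For $A\in\cA$ near $Q$ and $i\in O$, we have $\chi_i^A=\chi_i^{\Phi(A)}$.
\end{lemma}

\begin{proof}
Let $z$ be small. By \eqref{eq:a}, the pair $(A+zW,W)$ is similar both to $(\Phi(A+zW),W')$ and to $(\Phi(A)+zW',W')$. The diagonal entries on $L$ agree as well, since $w'=w$ on $L$. Lemma~\ref{lem:loc}(i) gives
\[
\Phi(A+zW)\approx\Phi(A)+zW' .
\]
Now apply \eqref{eq:b} to $A+zW$. It says that $\chi_i^A-\chi_i^{\Phi(A)}$ vanishes at $(\mu(A+zW),z)$ for all small $z$. These are infinitely many points of the curve $\chi^A=0$. By \eqref{eq:norm} and Lemma~\ref{lem:reg} the matrix $A$ is regular, so $\chi^A$ is irreducible and divides the difference. The difference has degree less than $N$ in $s$, so it is zero.
\end{proof}

\begin{proposition}\label{prop:det}
Let $D$ and $D'$ be diagonal matrices on $V$ and $V'$ that agree on $O$ and vanish elsewhere. Then
\begin{equation}\label{eq:det}
\det(sI-Q-zW-D)=\det(sI-Q'-zW'-D').
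\end{equation}
\end{proposition}

\begin{proof}
Let $E_i$ be the coordinate projector of a state $i\in O$. For every matrix $A$ and scalar $x$,
\[
\chi^{A+xE_i}=\chi^A-x\chi_i^A,\qquad \chi_i^{A+xE_i}=\chi_i^A .
\]
Let $A$ be near $Q$ and let $x$ be small. By \eqref{eq:a} and Lemma~\ref{lem:minor}, the matrices $\Phi(A+xE_i)$ and $\Phi(A)+xE_i$ both have the polynomials $\chi^A-x\chi_i^A$ and $\chi_i^A$. They also have the same diagonal entries on $L$. Lemma~\ref{lem:loc}(ii) gives
\[
\Phi(A+xE_i)\approx\Phi(A)+xE_i .
\]
Adding a diagonal matrix preserves $\approx$. Taking the states of $O$ one at a time, we obtain $\Phi(Q+D)\approx Q'+D'$ for small $D$. By \eqref{eq:a}, this proves \eqref{eq:det} for small $D$. Both sides are polynomials in $D$, so \eqref{eq:det} holds for all $D$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\cM$ be an $L$-identifiable model with $N$ states and $m$ transitions, for instance a solvable model with $L=\emptyset$. Let $k$ be generic positive rates. Let $(\cM',k')$ be a variant, that is, an ergodic chain with at most $m$ transitions, the same signal law, and the same signal values and lifetimes on $L$.
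\begin{itemize}
\item[(i)] The variant has exactly $N$ states and $m$ transitions. It is $L$-identifiable and its rates are generic.
\item[(ii)] If $p'_i=p_i$ for one state $i$, then $w'_i=w_i$, $T'_i=T_i$, and $(e^{tQ'})_{ii}=(e^{tQ})_{ii}$ for all $t$.
\item[(iii)] With both state sets labelled by $V$, the following are equivalent:
\begin{itemize}
\item[(a)] $p'=p$;
\item[(b)] $Q'$ and $Q$ have the same principal minors;
\item[(c)] $Q'$ is obtained from $Q$ by a finite sequence of partial time reversals.
\end{itemize}
\end{itemize}
Conversely, if $\cM$ is of renewal type, then every sequence of partial time reversals preserves the signal law, all occupancies and all lifetimes.
\end{theorem}

\begin{proof}
Part (i) is contained in Lemma~\ref{lem:phi}.

For (ii), take $O=\{i\}$. Then $\chi^Q=\chi^{Q'}$, and $\chi_i^Q=\chi_i^{Q'}$ by Lemma~\ref{lem:minor}. The ratio $\chi^Q_i/\chi^Q$ is the $(i,i)$ entry of $(sI-Q-zW)^{-1}$. Its expansion at $s=\infty$ determines $Q_{ii}+zw_i$. At $z=0$ it is the Laplace transform of $(e^{tQ})_{ii}$.

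In (iii), (a) implies (b) by \eqref{eq:det} with $O=V$ and $s=z=0$. Conditions (b) and (c) are equivalent by Lemma~\ref{lem:pm}, and (b) implies (a) by \eqref{eq:p}.

Finally, reversals preserve the principal minors. These determine the lifetimes, the occupancies, and the function $g$ in \eqref{eq:g}.
\end{proof}

When $L=\emptyset$, a variant can be relabelled freely. The theorem then requires only the unordered list of occupancies.

\section{Computing the rates}\label{s:rates}

In this section $\cM$ is $L$-identifiable and $k$ is positive and generic. For a directed cycle $C$ of $G$, let $\gamma(C)$ be the product of its rates. For $U\subset V$, let $h_U$ be the sum of $\gamma(C)$ over the cycles with vertex set $U$. Expanding $\det Q[U]$ over permutations shows, by induction on $|U|$, that $h_U$ is an integer polynomial in the principal minors.

\subsection{Square roots suffice}

From the signal alone, the rates need not be expressible by radicals. For the star with centre $r$, the exit rates of the $N-1$ leaves are the roots of a general polynomial. Occupancies remove this obstacle.

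\begin{proposition}\label{prop:sqrt}
Let $K$ be the field generated over $F$ by the data and the occupancies. All principal minors of $Q$ lie in $K$, and the rates lie in a tower of quadratic extensions of $K$. If no two directed cycles of $G$ have the same vertex set, the rates lie in $K$.
\end{proposition}

\begin{proof}
An automorphism of $\CC$ fixing $K$ sends $k$ to a complex variant with the same model and the same occupancies. By Proposition~\ref{prop:det} it fixes the principal minors. So these lie in $K$, and so do all the $h_U$.

Let $K_\ell$ be generated over $K$ by the products $\gamma$ of the cycles shorter than $\ell$, and let $\Lambda\subset\ZZ^E$ be the group generated by these cycles. Let $C,C'$ be cycles on the same set $U$ of size $\ell$. An arc $(i,j)$ of $C'$ that is not in $C$ forms a shorter cycle with the path of $C$ from $j$ to $i$. Subtracting all these shorter cycles from $C'$ leaves an integer circulation supported on $C$. Thus $C'\equiv e(C')\,C$ modulo $\Lambda$ for some integer $e(C')$, where we take $e(C)=1$. Consequently
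\[
\gamma(C')\in K_\ell\,\gamma(C)^{e(C')} .
\]

Suppose first that a non-zero multiple of $C$ lies in $\Lambda$. An automorphism fixing $K_\ell$ then multiplies $\gamma(C)$ by a root of unity $\zeta$. It fixes $h_U$, so $\sum_{C'}(\zeta^{e(C')}-1)\gamma(C')=0$. Distinct monomials in generic rates are linearly independent over the algebraic numbers. Hence $\zeta=1$, and $\gamma(C)\in K_\ell$.

Otherwise, exchanging the roles of $C$ and $C'$ shows that $e(C')=\pm1$. Then $h_U=a\gamma(C)+b/\gamma(C)$ with $a,b\in K_\ell$ and $a>0$. This is a quadratic equation for $\gamma(C)$. In both cases the cycles on $U$ require at most one square root, so $K_{\ell+1}$ is generated by square roots over $K_\ell$.

It remains to pass from cycle products to rates. Conjugate $Q$ by a diagonal matrix so that the arcs of a spanning tree directed away from a root get weight $1$. Every off-diagonal entry of the resulting matrix is zero or a ratio of the products along two closed walks, hence a ratio of products of the $\gamma(C)$. The null vector of this matrix recovers the conjugation, and thus $Q$, by rational operations. Under the last hypothesis every $\gamma(C)$ equals some $h_U$, so no extension of $K$ is needed.
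\end{proof}

\subsection{Stability}

Let $\Psi$ be the finite vector formed by the moments of the words of length less than $2N$, the entries $Q_{ii}$ for $i\in L$, and the occupancies. No bound on the competing rates is assumed in the next statement.

\begin{proposition}\label{prop:stab}
There are constants $\varepsilon,C>0$, depending on $(\cM,k)$, with the following property. Consider a chain on $V$ with at most $m$ transitions, whose function $w'$ has the range of $w$ and equals $w$ on $L$. If $\|\Psi'-\Psi\|<\varepsilon$, then some generator $Q''$ obtained from $Q$ by partial time reversals has the same graph as $Q'$ and satisfies $\|Q'-Q''\|\le C\|\Psi'-\Psi\|$.
\end{proposition}

\begin{proof}
For two pairs of size $N$, consider the span of the vectors $(f(Q,W)\one,f(Q',W')\one)\in\CC^{2N}$ over the words of length at most $j$. It grows strictly with $j$ until it becomes constant. So agreement of the moments in $\Psi$ implies agreement of all moments. In particular, $\Psi$ is an injective function of the rates near $k$, and its value at $k$ has transcendence degree $m$ over $F$.

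There are finitely many models $\cM'$ to consider. For each one, the Zariski closure $Y$ of the image of $u\mapsto\Psi'(u)$ is irreducible, defined over $F$, and of dimension at most $m$. If $\Psi\notin Y$, a small $\varepsilon$ excludes the model. Otherwise $\dim Y=m$ and $\Psi$ is a generic point of $Y$. Then $Y$ is smooth near $\Psi$, and $\Psi'$ is a finite unramified covering over a neighbourhood of $\Psi$ in $Y$. Its local inverses are Lipschitz.

The points of the fibre over $\Psi$ are generic, so none has a zero coordinate. If such a point is not positive, no nearby point is positive. If it is positive, it is a variant with the occupancies $p$, and Theorem~\ref{thm:main} applies to it.
\end{proof}

\section{Model degeneracy effects}\label{s:deg}

\subsection{When no degeneracy remains}

A \emph{bottleneck} of $G$ is a partition $X,Y$ with $|X|,|Y|\ge2$ such that the arcs from $X$ to $Y$ have a common endpoint, and so do the arcs from $Y$ to $X$. The graph is \emph{bidirected} if the opposite of every arc is an arc; detailed balance is not assumed. Its \emph{blocks} are then those of the underlying undirected graph. A 2-connected graph has at least three vertices.

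\begin{proposition}\label{prop:unique}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $p'=p$.
\begin{itemize}
\item[(i)] If $G$ has no bottleneck, then $Q'=Q$ or $Q'=Q^*$.
\item[(ii)] If $G$ is bidirected, then $G'=G$, and $J'$ is obtained from $J$ by transposing the fluxes in some of the blocks. In particular the entropy production $\sum_{(i,j)\in E}J_{ij}\log(J_{ij}/J_{ji})$ is the same for both chains, and $Q'=Q$ if $G$ is a tree.
\item[(iii)] If $G$ is bidirected and 2-connected, and $L=\emptyset$, then $Q'=Q$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) If the arcs from $X$ to $Y$ have no common endpoint, two of them are disjoint. By genericity they give a non-zero $2\times2$ minor. So $J$ has no cut, and Theorem~\ref{thm:CGGR} gives $J'\approx J$ or $J'\approx J^T$. As in Lemma~\ref{lem:pm}, this means equality.

(ii) The principal minors of orders one and two give $Q'_{ij}Q'_{ji}=Q_{ij}Q_{ji}$. Hence $E\subset E'$, and so $E=E'$. A block $U$ has no bottleneck, since the common endpoint would be a cut vertex of $U$. So $J'[U]\approx J[U]$ or $J'[U]\approx J[U]^T$. Transpose the entries of $J$ in the blocks of the second kind. The row sums remain zero, because the stationary flux is a sum of cycle flows and every cycle lies in one block. The new matrix has the same diagonal and the same cycle products as $J'$. It is therefore diagonally conjugate to $J'$, and hence equal to it.

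(iii) By (ii) and Theorem~\ref{thm:main}(ii), we need only exclude $Q'=Q^*$ with $w'=w$. In that case Lemma~\ref{lem:phi} gives $(Q,W)\sim(Q^T,W)$, so that
\begin{equation}\label{eq:tr}
\tr f(A,W)=\tr f(A^T,W)\quad\text{for all non-commutative polynomials }f
\end{equation}
holds for $A=Q$. It then holds for the matrix \eqref{eq:doob}, whose free entries are algebraically independent. So it holds for every $A\in\cA$. We construct a matrix that violates it.

The model is not of renewal type, because $m\ge2N$ while $g$ in \eqref{eq:g} has only $2N-2$ free coefficients. In a 2-connected graph any two edges lie on a cycle. If there are at least three classes, take a cycle through two edges that join different pairs of distinct classes. If there are two classes, each has at least two states, and we take a cycle through two disjoint edges between them. Orient this cycle and divide it into \emph{runs}, the maximal stretches that lie in one class. Either there are at least three runs, or there are two runs with at least two states each.

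In the first case, let $A$ have the entry $1$ on each arc of the oriented cycle, distinct positive diagonal entries, and zeros elsewhere. The matrix $A_0=\sum_cP_cAP_c$ is block diagonal. Its blocks are the runs and the single states off the cycle, and their spectra are disjoint. So the coordinate projector $\Pi_j$ of the $j$-th run is a polynomial in $A_0$, and it is the same polynomial in $A_0^T$. Multiply the matrices $\Pi_{j(v)}A$ over the successive states $v$ of the cycle, where $j(v)$ is the run of $v$. This product has positive trace. With $A^T$ in place of $A$ its trace is zero, because $\Pi_1A^T\Pi_2=0$. This contradicts \eqref{eq:tr}.

In the second case, write the cycle as $a_1\cdots a_rb_1\cdots b_t$, with classes $a,b$ and $r,t\ge2$. Let $A$ be the adjacency matrix of the oriented cycle together with the arc $a_1\to b_t$. Then $\tr(P_{c_1}A\cdots P_{c_n}A)$ counts the closed walks with class word $c_1\cdots c_n$, and replacing $A$ by $A^T$ reverses the word. The cyclic word $a^rb^tab$ occurs. Its reverse does not, since a run $a^r$ is always followed by $b^t$. This again contradicts \eqref{eq:tr}.
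\end{proof}

\subsection{Lifetimes do not replace occupancies}

It was observed in \cite{R} that three of the solvable three-state models can share their lifetimes. This degeneracy grows factorially with $N$.

Let $w$ be a non-zero multiple of the indicator of state $N$. The \emph{star} has rates $a_i$ on $N\to i$ and $d_i$ on $i\to N$, for $i<N$, where $d_1>\dots>d_{N-1}$. Next, choose for each $i<N$ a parent $\tau(i)\in\{1,\dots,i-1\}\cup\{N\}$, and let $G_\tau$ have the arcs $\tau(i)\to i$ and $i\to N$. There are $(N-1)!$ such labelled graphs, each with $2N-2$ arcs.

\begin{proposition}\label{prop:life}
All the models $(G_\tau,w)$ are solvable. Every star chain has a variant on each $G_\tau$ with the same lifetimes in all states. For a generic star chain, the occupancy vectors of these $(N-1)!$ variants are pairwise different, even up to permutation.
\end{proposition}

\begin{proof}
Put $\eta_i(s)=d_i/(s+d_i)$, so that the star has $\Theta=\sum_i a_i\eta_i$. For $j<i$ we use the identity underlying Cumani's canonical forms \cite{Cumani},
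\begin{equation}\label{eq:cum}
\eta_i=\frac{d_i}{d_j}\,\eta_j+\Big(1-\frac{d_i}{d_j}\Big)\eta_j\eta_i .
\end{equation}
Let $\psi_i$ be the product of the $\eta_j$ along the tree path from $N$ to $i$, with $N$ omitted. Applying \eqref{eq:cum} successively along this path writes $\eta_i$ as a positive combination of the $\psi_j$ on the path. Hence $\Theta=\sum_i b_i\psi_i$ with all $b_i>0$.

Let $B_i$ be the sum of the $b_j$ over $i$ and its descendants. Give a tree arc $N\to i$ the rate $B_i$, a tree arc $j\to i$ with $j<N$ the rate $d_jB_i/B_j$, and the arc $i\to N$ the rate $d_ib_i/B_i$. State $i$ then has exit rate $d_i$. The excursions whose last state is $i$ start at rate $b_i$, and their duration has transform $\psi_i$. So $\Theta$ and all lifetimes are those of the star.

The star is locally identifiable, because $\Theta$ determines the pairs $(a_i,d_i)$ up to order. By Theorem~\ref{thm:main}(i), the variants of a generic star are generic and locally identifiable. Having $2N-2$ arcs, they are solvable.

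Suppose that two of them have equal occupancies after a relabelling. By Theorem~\ref{thm:main}(ii) the relabelling preserves $w$ and the lifetimes, so it is the identity. By Theorem~\ref{thm:main}(iii) the two chains have the same numbers $h_U$, so their cycles have the same vertex sets. These sets are the tree paths from $N$, which determine $\tau$.
\end{proof}

\subsection{Illustrative example: two hypotheses that are needed}

Take the star with $N=3$, and put $x_i=a_i/d_i$ and $\delta=(x_2-x_1)(d_1-d_2)$. Assume that $0<\delta\le x_1d_2$, and consider the chain with rates
\[
k'_{31}=x_1d_2-\delta,\quad k'_{32}=x_2d_1,\quad k'_{13}=d_2,\quad k'_{21}=\frac{\delta}{x_2},\quad k'_{23}=d_1-\frac{\delta}{x_2}.
\]
Both chains have occupancies proportional to $(x_1,x_2,1)$. By \eqref{eq:cum},
\[
\Theta'=(x_1d_2-\delta)\eta_2+(x_2d_1-\delta)\eta_1+\delta\eta_1\eta_2=a_1\eta_1+a_2\eta_2=\Theta ,
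\]
so the signal laws agree. However, the lifetimes of states $1$ and $2$ are exchanged, and so the principal minors differ.

On the open set $0<\delta<x_1d_2$, the second chain has five transitions against four for the star. Thus the bound $m$ in Theorem~\ref{thm:main} cannot be raised to $m+1$. When $\delta=x_1d_2$, the second chain has four transitions. Thus genericity cannot be omitted.

\section{Application to transcriptional bursting models}\label{s:app}

We use the names of \cite{R} for the three-state promoter models, in which state $3$ is ON:
\[
\begin{array}{ll}
M2:\ 3\rightleftarrows1\rightleftarrows2, & M9:\ 1\rightleftarrows3\rightleftarrows2,\\
M4:\ 3\rightleftarrows1,\ \ 1\to2\to3,\qquad & M8:\ 3\rightleftarrows2,\ \ 3\to1\to2,\\
M3:\ 3\to2\rightleftarrows1\to3 . &
\end{array}
\]
The first four are solvable. Below, the rates are generic and competing chains have no more transitions than the true one.

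By Theorem~\ref{thm:main}(ii), two variants with different values of $T_1$ must have different values of $p_1$. This explains why $p_1$ discriminates at least as often as $T_1$ in the simulations of \cite{R}. The same ordering holds for every state and every $N$.

The models $M2$ and $M9$ are bidirected trees, so the phase-type distribution and the occupancies determine their graph and rates uniquely. The same holds for the unbranched chain and the star with any number of states. For all four solvable three-state models, Proposition~\ref{prop:sqrt} shows that the rates are rational functions of the phase-type parameters and the occupancies.

The situation for $M4$ and $M8$ is different. Reversing all arcs of $M4$ and exchanging the labels $1$ and $2$ gives $M8$. Every $M4$ chain therefore has an $M8$ counterpart with the same phase-type distribution, in which the two OFF states have the same occupancies and lifetimes under this exchange. Comparing $p_1$ separates the two only if one already knows which molecular state carries the label $1$. What is missing is the order in which the promoter visits its OFF states. A three-state graph has no bottleneck, so by Proposition~\ref{prop:unique}(i) nothing else is missing.

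Finally, $M3$ is not solvable, but it is $V$-identifiable. Indeed, the lifetimes give $k_{32}$, $k_{21}$ and $k_{12}+k_{13}$, while the numerator of $g$ at $s=0$ gives $k_{13}k_{21}$. So the phase-type distribution, the lifetimes and the occupancies determine this chain up to time reversal.

\section{Conclusion and perspectives}

For a locally identifiable model with generic rates, and among chains with no more transitions, occupancy measurements remove every ambiguity except partial time reversal. Local identifiability is a rank condition on one model, whereas the conclusion covers all competing graphs at once. No enumeration of these graphs and no symbolic solution of their inverse problems is required. For renewal data the remaining ambiguity is real, and lifetimes do not reduce it. Removing it requires an experiment that is sensitive to the order of the hidden states.

Three questions remain. For a general graph and a signal that is not of renewal type, we have not described which sequences of reversals preserve the signal law; Proposition~\ref{prop:unique}(iii) settles the bidirected 2-connected case. The theorem does not treat models that become locally identifiable only after the occupancies are added. Finally, Propositions~\ref{prop:sqrt} and~\ref{prop:stab} give the algebraic form and the stability of the solution, but not an efficient algorithm for finding the graph.

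\end{document}
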